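\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\blacksquare$}\medskip}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{Conditional Lower Bounds for Manipulating Points Tables\\ with Averaged Partial Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many scoring rules award points from a fixed table to the first $w$ places, and nothing to the other places. We ask how partial votes change the time needed to decide if an unweighted coalition can manipulate such a rule. Let $N$ be the number of candidates plus voters. With complete votes, $N^{1+o(1)}$ operations suffice for every table. If partial votes are rounded up or down, the time is a polynomial whose degree does not depend on the table. Averaging is different. Suppose that all voters may cast partial votes, and that unranked candidates share the remaining points. Then, under the Strong Exponential Time Hypothesis, \emph{every} table with $w\geq 13$ requires degree at least $\lfloor (w-5)/4\rfloor$. This is tight up to a constant factor when the number of distinct scores is bounded. The same construction shows that, with averaging, manipulating $k$-approval is W[1]-hard in $k$. Under the Exponential Time Hypothesis, it also shows that manipulating $\lceil\log_2 m\rceil$-approval over $m$ candidates is neither polynomial nor NP-hard.
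\end{abstract}

\section{INTRODUCTION}

Rankings are often aggregated with a table of points that stays the same however many candidates take part. For example, $k$-approval gives one point to each of the first $k$ places. As a second example, the alpine skiing World Cup gives $100,80,60,\ldots,2,1$ points to the first thirty places. When a voter ranks too few candidates to use up the table, we must decide what happens to the remaining points. One natural answer is to share them equally among the unranked candidates, so that every voter hands out the same total.

Narodytska and Walsh \cite{nw} studied manipulation under this scheme and two others. For Borda, STV and Copeland, they found that partial votes lower the complexity of manipulation or leave it unchanged. They also showed that it can rise (their Proposition 9). That example uses a specially designed variant of Borda and a subclass of elections in which complete votes can never succeed. Fitzsimmons and Hemaspaandra \cite{fh} and Menon and Larson \cite{ml16} later found increases for natural rules, for instance in single-peaked electorates. Their results on manipulation, like those in \cite{ml17}, concern weighted votes.

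In this paper, we show how far the increase extends with unweighted votes. Under standard complexity hypotheses, averaging causes an increase for every points table that rewards enough places, with no restriction on the elections. Complete votes can be handled in almost linear time. With averaged partial votes, the \emph{exponent} of the running time must grow at least linearly with the number of rewarded places. For the skiing table, it is at least 6 under the Strong Exponential Time Hypothesis. For $k$-approval, it lies between $k/4-2$ and $3k+1$ under the same hypothesis. Neither of the other two schemes makes the exponent grow. Unlike the example in \cite{nw}, these bounds use large coalitions and do not give NP-hardness. For a fixed table, this cannot be avoided unless P${}={}$NP: the problem is polynomial, and it is linear for coalitions of bounded size.

\section{BACKGROUND}

There are $m$ candidates. A \emph{complete vote} ranks all of them, and a \emph{partial vote} ranks a non-empty strict subset. The \emph{length} of a vote is the number of candidates that it ranks. We consider integer scoring vectors
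\[
s_1\geq\cdots\geq s_w>0=s_{w+1}=\cdots=s_m, \qquad m>w\geq 1 .
\]
We call $w$ the \emph{width} and $S=s_1+\cdots+s_w$ the \emph{total}, and we write $d$ for the number of distinct positive scores. A \emph{points table} is a rule in which $s_1,\ldots,s_w$ do not depend on $m$. Following \cite{nw}, a partial vote of length $j$ is scored in one of three ways.

\begin{description}
\item[Round up:] Place $i$ scores $s_i$, and unranked candidates score 0.
\item[Round down:] Place $i$ scores $s_{m-j+i-1}$, and unranked candidates score 0.
\item[Average score:] Place $i$ scores $s_i$, and each unranked candidate scores
\[
a_j=\frac{R_j}{m-j},\qquad\text{where } R_j=s_{j+1}+\cdots+s_m .
\]
\end{description}
With average scores, a vote longer than $w$ has the same effect as its first $w$ entries, so we assume that all lengths are at most $w$.

In the \emph{manipulation} problem, we are given some fixed votes, a preferred candidate $p$, and $n$ manipulators. We ask if the manipulators can vote so that no candidate scores more than $p$. All votes are unweighted. When partial votes are permitted, they are permitted to every voter. We write $N$ for the number of candidates plus the number of voters, including the manipulators. We may assume that each manipulator ranks $p$ first, as exchanging $p$ with the first candidate of a vote never hurts $p$. The other candidates are called \emph{rivals}.

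Our lower bounds rest on the Exponential Time Hypothesis (ETH) or its strong form (SETH) \cite{ip}. We use them only through the following facts about subset sum with $r$ positive integers and target $\tau$.

\begin{description}
\item[SETH:] For every $\epsilon>0$ there is $\delta>0$ such that subset sum cannot be solved in time $O(\tau^{1-\epsilon}2^{\delta r})$ \cite{abhs}.
\item[ETH:] There is $\alpha>0$ such that subset sum cannot be solved in time $\tau^{\alpha}r^{O(1)}$.
\end{description}
The second fact is standard. By sparsification \cite{ipz}, ETH gives an $\eta>0$ such that 3SAT with $\nu$ variables and $\mu$ clauses cannot be solved in time $O(2^{\eta(\nu+\mu)})$. The textbook reduction to subset sum has $r=2(\nu+\mu)$ and $\tau<10^{\nu+\mu}$, so we can take $\alpha=\eta/4$.

\section{POINTS TABLES}

We begin with upper bounds. They use a familiar observation (see, e.g., \cite{dknw,hs}). Suppose that we must fill the same set of places in each of $h$ votes, and want rival $c$ to take place $i$ exactly $x_{c,i}$ times. This is possible if and only if
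\begin{equation}\label{e:fill}
\sum_c x_{c,i}=h\ \text{ for every place } i,\qquad
\sum_i x_{c,i}\leq h\ \text{ for every rival } c .
\end{equation}
Indeed, the bipartite multigraph with $x_{c,i}$ edges between $c$ and $i$ splits into $h$ matchings by K\H{o}nig's theorem, and each matching covers all the places.

\subsection{Points tables and complete votes}

Hemaspaandra and Schnoor \cite{hs} showed that manipulation with complete votes is polynomial when the number of distinct scores is bounded. The exponent of their dynamic program grows with this number. For points tables, we can remove this dependence by block structured integer programming, as was done for scheduling in \cite{kk}.

\begin{proposition}\label{p:complete}
For every points table, manipulation with complete votes can be decided with $N^{1+o(1)}$ arithmetic operations.
\end{proposition}
\myproof
We read the first $w$ places of each fixed vote. This gives the final score of $p$, and hence the number $b_c$ of further points that each rival $c$ can receive. We seek non-negative integers $x_{c,i}$, $2\leq i\leq w$, that satisfy (\ref{e:fill}) with $h=n$, and $\sum_i s_ix_{c,i}\leq b_c$ for all $c$. After adding slack variables, this is an integer program with $w-1$ linking equations and one block per rival. Each block has two equations and $w+1$ variables, and all coefficients are at most $s_1$. When these four quantities are constant, a program with $m-1$ blocks can be solved with $m^{1+o(1)}$ arithmetic operations \cite{cehrw}.
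\myqed

For $k$-approval, (\ref{e:fill}) gives a direct test that is polynomial even when $k$ is part of the input. We need $b_c\geq0$ for all $c$, and $\sum_c\min(n,b_c)\geq(k-1)n$.

\subsection{Points tables and rounding}

\begin{proposition}\label{p:round}
There is an absolute constant $\gamma$ such that, for every points table, manipulation with partial votes that are rounded up or rounded down can be decided in time $O(N^\gamma)$.
\end{proposition}
\myproof
With rounding up, it is optimal to rank $p$ alone \cite{nw,ml17}. With rounding down, a vote that awards any points gives $s_j$ to $p$ and $s_{j+1},\ldots,s_w$ to distinct rivals, for some $j\leq w$. Call $j$ its type. A vote that awards no points can be replaced by one of type $w$.

We use global variables $n_1,\ldots,n_w$ with sum $n$ for the numbers of votes of each type. For each rival $c$, we use a block of variables $x_{c,i,j}$, $j<i\leq w$, counting the votes of type $j$ in which $c$ takes the place worth $s_i$. For each $j$ we impose (\ref{e:fill}) with $h=n_j$. For each $c$ we require $\sum_{i,j}s_ix_{c,i,j}-\sum_js_jn_j$ to be at most the lead of $p$ over $c$ in the fixed votes.

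This is a 4-block integer program: it has a constant number of global variables and linking constraints, and otherwise consists of copies of one constant block. Such programs are fixed parameter tractable in the block dimensions and the largest coefficient \cite{jow,kll}. Hence the table affects only the constant factor in the running time.
\myqed

\subsection{Points tables and average scores}

With average scores, the coefficients $a_j$ depend on $m$, so these methods do not apply. We can still adapt the dynamic program of \cite{hs}.

\begin{proposition}\label{p:dp}
For every scoring vector, manipulation with average scores can be decided with $N^{O(dw)}$ arithmetic operations. For a fixed points table, the time is $O(N^{(2d+1)w+1})$, and it is $O(N)$ if $n$ is also bounded.
\end{proposition}
\myproof
We try the at most $(n+1)^w$ choices for the numbers $n_1,\ldots,n_w$ of manipulating votes of each length. For each length $j$ and each distinct value among $s_2,\ldots,s_j$, we keep a counter of how many places with this value have been filled in votes of length $j$. There are at most $dw$ counters, each at most $nw$.

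We process the rivals in turn and record the reachable vectors of counters. A rival may take any collection of places that has at most $n_j$ places from votes of each length $j$, and that leaves its final score no higher than that of $p$. We accept if all places can be filled. Places of equal value are interchangeable, so (\ref{e:fill}), applied to each length, shows that this is correct. After reading the fixed votes, we examine at most $(n+1)^w m(nw+1)^{2dw}$ transitions.
\myqed

\section{ENCODING NUMBERS IN VOTE LENGTHS}

From now on we use average scores. Our reduction starts from the following problem.

\begin{description}
\item[Vector sum:] We are given $x_1,\ldots,x_r\in\mathbb{Z}_{\geq0}^D$, each with coordinate sum $W\geq1$, an integer $K$ with $1\leq K\leq r$, and a target $b\in\mathbb{Z}_{\geq0}^D$ with coordinate sum $KW$. Do some $K$ of the vectors sum to $b$?
\end{description}
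Throughout this section, $D\geq5$ is odd and $w\geq 2D+3$.

Manipulation resembles packing jobs onto machines of different capacities. Kouteck\'y and Zink \cite{kz} proved such packing W[1]-hard in the number of job sizes, using one machine for each input item. We likewise use one rival for each input vector. However, their reduction chooses the job sizes, whilst ours are dictated by the scoring vector.

We exploit the denominators $m-j$ instead. For large $m$, comparing two scores amounts to comparing two lists of moments lexicographically. We give each vector's rival two ways of being ranked. One uses up its allowance exactly, and the other wastes the least possible unit of one moment. The coalition can afford only $r-K$ such units, so it must select $K$ vectors.

\subsection{Moments}

Call the lengths $2,\ldots,w-1$ \emph{short}. For these lengths, $1\leq R_j\leq S$. For an integer vector $z$ indexed by the short lengths, let
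\[
|z|=\sum_j|z_j|,\qquad a\cdot z=\sum_j a_jz_j,\qquad M_i(z)=\sum_jR_j\,j^i\,z_j .
\]
The integer $M_i(z)$ is the $i$th \emph{moment} of $z$. Since Vandermonde matrices are invertible, a vector with at most $D$ non-zero entries and $M_0=\cdots=M_{D-1}=0$ is zero. This holds for rational vectors too.

\begin{proposition}\label{p:lex}
Let $n\geq1$, $m\geq 9nSw^{D+1}$ and $|z|\leq4n$. Then $|a\cdot z|\leq\frac12$. Moreover, if $0\leq i\leq D$ and $M_h(z)=0$ for all $h<i$, then
\[
\left|m^{i+1}(a\cdot z)-M_i(z)\right|\leq\tfrac12 .
\]
\end{proposition}
\myproof
We have $m-w\geq 8nSw^{D+1}$. Thus $|a\cdot z|\leq 4nS/(m-w)\leq\frac12$. Next, multiply the identity
\[
\frac1{m-j}=\sum_{h=0}^{i}\frac{j^h}{m^{h+1}}+\frac{j^{i+1}}{m^{i+1}(m-j)}
\]
by $m^{i+1}R_jz_j$ and sum over $j$. This shows that $m^{i+1}(a\cdot z)-M_i(z)$ equals $\sum_jR_jz_jj^{i+1}/(m-j)$. Its absolute value is at most $4nSw^{D+1}/(m-w)\leq\frac12$.
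\myqed

We use the $2D$ short lengths in $J=\{3,\ldots,2D+2\}$. Let $T$ contain those that are 0 or 1 modulo 4, and let $F$ contain the rest:
\begin{align*}
T&=\{4,5,\ \ 8,9,\ \ \ldots,\ \ 2D-2,2D-1,\ \ 2D+2\},\\
F&=\{3,\ \ 6,7,\ \ \ldots,\ \ 2D,2D+1\}.
\end{align*}
Both sets have $D$ elements. Together they divide $J$ into $D+1$ alternating runs of one or two lengths. The last run is in $T$.

The next argument is classical in the theory of moments. See \cite{prekopa} for the discrete setting.

\begin{proposition}\label{p:unique}
Let $v$ be supported on $T$, and let $y$ be non-negative and supported on $J$. If $M_i(y-v)=0$ for all $i<D$ and $M_D(y-v)\geq0$, then $y=v$.
\end{proposition}
\myproof
Let $Q(j)=-\prod_{t\in T}(j-t)$. This polynomial has degree $D$ and leading coefficient $-1$, and it vanishes on $T$. It is positive on $F$, as each element of $F$ lies below an odd number of elements of $T$. Now
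\[
\sum_{j\in F}R_jQ(j)y_j=\sum_{j\in J}R_jQ(j)(y_j-v_j)=-M_D(y-v)\leq0 .
\]
Hence $y$ vanishes on $F$. Then $y-v$ is supported on $T$ and its first $D$ moments are zero, so it is zero.
\myqed

\subsection{Two patterns for each vector}

Let $\mathcal L$ be the group of integer vectors supported on $J$ with $M_0=\cdots=M_{D-2}=0$. Put $G=(2D-1)!\prod_{j\in J}R_j$. As $2D<w\leq S$, we have $G\leq S^{4D}$.

\begin{proposition}\label{p:lattice}
The values of $M_{D-1}$ on $\mathcal L$ are the multiples of some integer $g\geq1$. In time $S^{O(D^2)}$ we can find the following elements of $\mathcal L$.
\begin{enumerate}
\item A vector $u$ with $M_{D-1}(u)=0$ and $\|u\|_\infty\leq2G$, which is negative on $T$ and positive on $F$.
\item For each $t\in T$, a vector $f_t$ with $M_{D-1}(f_t)=0$ and $\|f_t\|_\infty\leq G$, which has a negative entry $-\theta_t$ at $t$ and is zero on the rest of $T$.
\item A vector $e$ with $M_{D-1}(e)=g$ and $\|e\|_\infty\leq(D+1)G$.
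\end{enumerate}
\end{proposition}
\myproof
For a non-empty $P\subseteq J$, let $\phi_P$ be the vector supported on $P$ with entries
\[
\phi_P(j)=\frac{G}{R_j\prod_{l\in P\setminus\{j\}}(j-l)} .
\]
The product divides $(j-3)!\,(2D+2-j)!$, which divides $(2D-1)!$. The entries are therefore integers of absolute value at most $G$. Their signs alternate along $P$, and the last is positive. By Lagrange interpolation, $M_i(\phi_P)=0$ for $i<|P|-1$, and $M_{|P|-1}(\phi_P)=G$. In particular, $\phi_F\in\mathcal L$ and $M_{D-1}(\phi_F)=G$. As $M_{D-1}$ is a homomorphism from $\mathcal L$ to $\mathbb Z$, the number $g$ exists and divides $G$.

Let $P_1$ contain the first element of each run, and $P_2$ the last. Each has $D+1$ elements, alternates between $F$ and $T$, and ends in $T$. Together they cover $J$. We take $u=-\phi_{P_1}-\phi_{P_2}$. We take $f_t=\pm\phi_{F\cup\{t\}}$, with the sign that makes the entry at $t$ negative.

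Finally, consider any $e\in\mathcal L$ with $M_{D-1}(e)=g$. By adding integer multiples of the $f_t$, we can ensure that $0\leq e_t<\theta_t$ for all $t\in T$. The vector
\[
e+\sum_{t\in T}\frac{e_t}{\theta_t}f_t-\frac gG\phi_F
\]
is then supported on $F$ and its first $D$ moments are zero. It is therefore zero, which gives the bound on $e$. We find $g$ and $e$ by trying the $S^{O(D^2)}$ integer vectors on $J$ within this bound.
\myqed

Consider an instance of vector sum, with its $D$ coordinates indexed by $T$. Put $C=(W+D+2)G$ and define
\[
\Delta_c=Cu+e+\sum_{t\in T}x_{c,t}f_t\quad(1\leq c\leq r),\qquad
\Delta^*=K(Cu+e)+\sum_{t\in T}b_tf_t .
\]
These vectors lie in $\mathcal L$, with $M_{D-1}(\Delta_c)=g$ and $M_{D-1}(\Delta^*)=Kg$.

Every entry of $\Delta_c-Cu$ has absolute value less than $C$. Hence $\Delta_c$ is negative on $T$ and positive on $F$, and $\|\Delta_c\|_\infty\leq3GC$. We can thus write $\Delta_c=v'_c-v_c$, where $v_c\geq0$ is supported on $T$ and $v'_c\geq0$ is supported on $F$. These are the two \emph{patterns} of $x_c$. Both $|v_c|$ and $|v_c'|$ are at most $H=3DGC$.

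There will be $n=rH$ manipulators. We intend $n_j$ of them to cast votes of length $j$, where the vector $\bn=(n_2,\ldots,n_{w-1})$ and the number $n_w$ are given by
\[
\bn=\sum_{c=1}^r v'_c-\Delta^*,\qquad n_w=n-\sum_{j=2}^{w-1}n_j .
\]
With $\beta_t=-Cu_t-e_t$, we have for all $t\in T$
\begin{equation}\label{e:code}
v_{c,t}=\beta_t+\theta_tx_{c,t},\qquad n_t=K\beta_t+\theta_tb_t .
\end{equation}
If the index set $I$ solves the instance, then $\sum_{c\in I}\Delta_c=\Delta^*$, and so
\begin{equation}\label{e:supply}
\bn=\sum_{c\in I}v_c+\sum_{c\notin I}v'_c .
\end{equation}
In this case $n_2,\ldots,n_w$ are all non-negative. If one of them is negative, we can therefore reject the instance at once. We assume from now on that none is.

\subsection{The election}

Ranking a candidate in place $i$ of a vote of length $j$ gives it $s_i-a_j$ more points than leaving it unranked. We call the pair $(i,j)$ a \emph{slot} and $s_i-a_j$ its \emph{value}. We build the fixed votes from cyclic blocks, a standard device for scoring rules (see, e.g., \cite{bd}).

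\begin{proposition}\label{p:fixed}
Let $o$ be a candidate. Give every other candidate $c$ a list of slots, of total value $B_c$, and let $\lambda$ be the total number of slots in these lists. We can construct $(m-1)(\lambda+n)$ votes such that, for some number $E$, each $c\neq o$ scores $E-B_c$, and $o$ scores at most $E-nS$.
\end{proposition}
\myproof
Arrange the candidates other than $o$ in a cycle. A block of length $j$ consists of the $m-1$ votes that list $j$ consecutive candidates of the cycle in order. It gives each candidate in the cycle the same score, $E_j=s_1+\cdots+s_j+(m-1-j)a_j$.

For each slot $(i,j)$ in the list of $c$, take a block of length $j$. In the vote that has $c$ in place $i$, replace $c$ by $o$. The score of $c$ falls by $s_i-a_j$, and the rest of the cycle is unaffected. Candidate $o$ scores $s_i+(m-2)a_j$ from this block. This is at most $E_j$, because $s_1,\ldots,s_j\geq a_j$. Finally, add $n$ unmodified blocks of length $w$. Each gives $S$ points to every candidate except $o$, and none to $o$.
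\myqed

\begin{proposition}\label{p:main}
Consider an instance of vector sum with $D\geq5$ odd. Consider any scoring vector with width $w\geq2D+3$, total $S$, and $m\geq S^{11D}rW$ candidates. With $O(wm^2)+S^{O(D^2)}$ arithmetic operations, we can either correctly reject the instance or construct an equivalent instance of manipulation, for this vector and average scores, with $N\leq m^2$.
\end{proposition}
\myproof
Since $S\geq w\geq2D+3\geq13$, we have
\[
n=3DG^2(W+D+2)r\leq S^{8D+3}rW,\qquad 9nSw^{D+1}\leq S^{9D+6}rW\leq m .
\]
Hence Proposition~\ref{p:lex} applies. The candidates are $o$ and the following, each with a list of slots.
\begin{itemize}
\item The preferred candidate $p$ has $n_j$ copies of $(1,j)$ for each $j$ with $2\leq j\leq w$.
\item For each vector $x_c$, an \emph{item} $c$ has $v_{c,j}$ copies of $(3,j)$ for each $j\in T$, and $H-|v_c|$ copies of $(3,w)$.
\item For all $4\leq i\leq j\leq w$, a \emph{guard} $h_{i,j}$ has $n_j$ copies of $(i,j)$.
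\item The remaining candidates are \emph{idle} and have empty lists. There are at least $m-2-r-w^2>nw$ of them.
\end{itemize}
The fixed votes are those of Proposition~\ref{p:fixed}. There are at most $n(w-1)$ slots in the lists, so $N\leq m+n+(m-1)nw\leq m^2$.

We call the items, guards and idle candidates \emph{ordinary}. For any ordinary $c$, let the vector $v_c$ count the slots of each short length in its list. For items, this agrees with the earlier definition.

\textbf{The slack of a candidate.} All manipulators rank $p$ first, so $p$ finishes with $E+a\cdot\bn\geq E$ points. Candidate $o$ finishes with at most $E$ points however they vote. We may therefore assume that every manipulating vote starts with $p>o$. Indeed, extending a vote for $p$ alone to $p>o$ raises no ordinary score, as $a_2\leq a_1$. Nor does exchanging $o$ with the second candidate of a longer vote.

Consider $n$ votes of this form. Let the vector $\bn'$ count those of each short length, and let $y_c$ count those of each short length that rank $c$. The \emph{slack} $\sigma_c$ of an ordinary candidate $c$ is the final score of $p$ minus that of $c$. Thus $p$ wins if and only if all slacks are non-negative. Let $V_c$ be the total value of the slots that $c$ occupies in the manipulating votes. Then $c$ finishes with $E-B_c+a\cdot\bn'+V_c$ points. Both $B_c+a\cdot v_c$ and $V_c+a\cdot y_c$ are integers. Hence
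\begin{equation}\label{e:slack}
\sigma_c=a\cdot(\bn-\bn')+B_c-V_c=\kappa_c+a\cdot z_c,
\end{equation}
where $\kappa_c$ is an integer and $z_c=\bn-\bn'+y_c-v_c$. Note that $|z_c|\leq4n$.

\textbf{From a solution to a manipulation.} Suppose that $I$ solves the instance. For each $j$ with $3\leq j\leq w$, the manipulators cast $n_j$ votes
\[
p>o>\ast>h_{4,j}>\cdots>h_{j,j},
\]
where $\ast$ is an item. The guards are absent when $j=3$. In the short votes, we fill the third places so that $y_c=v_c$ for $c\in I$, and $y_c=v'_c$ for the other items. This is possible by (\ref{e:supply}). We then put each item $c$ third in $H-|y_c|$ votes of length $w$. This fills exactly $n_w$ places.

Guards, idle candidates and items in $I$ have slack 0. Any other item has slack $a\cdot\Delta_c$. This is positive by Proposition~\ref{p:lex}, since $|\Delta_c|\leq2n$ and the first non-zero moment of $\Delta_c$ is $M_{D-1}(\Delta_c)=g\geq1$. Hence $p$ wins.

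In the rest of the proof, we suppose conversely that the manipulators make $p$ win.

\textbf{The total slack is tiny.} Each manipulating vote gives the ordinary candidates $S-s_1-s_2$ points in total. The sum of their slacks is therefore the same for all votes of the assumed form. We evaluate it for votes with $\bn'=\bn$. In (\ref{e:slack}), the values of places 4 and beyond then cancel against the lists of the guards. What remains is
\[
\sum_{c\text{ ordinary}}\sigma_c=\sum_{c=1}^r(Hs_3-a\cdot v_c)-(ns_3-a\cdot\bn)=a\cdot Z,
\]
where
\[
Z=\bn-\sum_{c=1}^rv_c=\sum_{c=1}^r\Delta_c-\Delta^* .
\]
Thus $|Z|\leq2n$, $Z\in\mathcal L$ and $M_{D-1}(Z)=(r-K)g$. Return now to the successful votes. By Proposition~\ref{p:lex}, every ordinary $c$ has
\[
0\leq\sigma_c\leq a\cdot Z\leq\frac{2nSw^{D-1}+\frac12}{m^D}<\frac1{2m^{D-1}} .
\]
If $\kappa_c\neq0$, the same proposition gives $|\sigma_c|\geq\frac12$. If $\kappa_c=0$ and the first non-zero moment of $z_c$ has index $i\leq D-2$, it gives $|\sigma_c|\geq1/(2m^{i+1})$. Both are impossible. Hence, for every ordinary $c$,
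\begin{equation}\label{e:zero}
\sigma_c=a\cdot z_c,\qquad M_0(z_c)=\cdots=M_{D-2}(z_c)=0 .
\end{equation}

\textbf{The lengths are forced.} Some idle candidate is ranked by no manipulator. Applying (\ref{e:zero}) to this candidate shows that $M_0$, $M_1$ and $M_2$ vanish on $\bn-\bn'$. They therefore vanish on $y_c-v_c$ for every ordinary $c$.

Let $c$ be a guard $h_{i,j}$ with $j<w$. As $v_c$ is supported on $\{j\}$, we get $\sum_lR_l(l-j)^2y_{c,l}=0$. So $y_c$ is also supported on $\{j\}$, and $M_0(y_c-v_c)=0$ gives
\begin{equation}\label{e:guard}
y_{c,j}=n_j .
\end{equation}
It follows that $n'_j\geq n_j$ for $4\leq j<w$. Also $n'_2\geq0=n_2$. Now $\sum_jR_j(j-3)^2(n'_j-n_j)=0$, so $n'_j=n_j$ for all short $j\neq3$. Then $M_0(\bn-\bn')=0$ gives $n'_3=n_3$. Hence $\bn'=\bn$.

\textbf{At least $K$ items use their first pattern.} Since $\bn$ is supported on $J$, so is every $y_c$. Thus $z_c=y_c-v_c$ lies in $\mathcal L$ for every ordinary $c$. For $j\in J$, the votes of length $j$ contain $(j-2)n_j$ entries that are ordinary candidates. The lists of the guards contain $(j-3)n_j$ slots of length $j$. Summing over all ordinary candidates therefore gives $\sum_cz_c=Z$, and so
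\[
\sum_{c\text{ ordinary}}M_{D-1}(z_c)=(r-K)g .
\]
Each term is a multiple of $g$. Each is non-negative, by (\ref{e:zero}), Proposition~\ref{p:lex} and $\sigma_c\geq0$. Hence at most $r-K$ terms are non-zero, and there is a set $I$ of $K$ items with $M_{D-1}(z_c)=0$. For these items, Proposition~\ref{p:lex} with $i=D$ gives $M_D(z_c)\geq0$. By Proposition~\ref{p:unique}, $y_c=v_c$ for all $c\in I$.

\textbf{Reading off a solution.} Let $t\in T$. By (\ref{e:guard}), each of the $n_t$ manipulating votes of length $t$ ranks $p$, $o$ and the $t-3$ guards $h_{4,t},\ldots,h_{t,t}$. This leaves one place in each vote. Hence $\sum_{c\in I}v_{c,t}\leq n_t$. By (\ref{e:code}), this says that $\sum_{c\in I}x_{c,t}\leq b_t$. Both sides sum to $KW$ over $t\in T$, so equality holds for every $t$. Thus $I$ solves the instance.
\myqed

\section{LOWER BOUNDS}

\subsection{Fixed tables}

We can now prove the main result. It makes no assumption about the points in the table.

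\begin{proposition}\label{p:seth}
Consider any points table of width $w\geq13$, and let $q=\lfloor(w-5)/4\rfloor$. Suppose that manipulation with average scores can be decided in time $O(N^\gamma)$, where $\gamma\geq1$. Then subset sum can be solved in time $\tau^{\gamma/q+o(1)}r^{O(1)}$. Consequently, $\gamma\geq\lfloor(w-5)/4\rfloor$ under SETH. Under ETH, $\gamma\geq\alpha w/8$, where $\alpha>0$ is the absolute constant of Section~2.
\end{proposition}
\myproof
Let $D=2q+1$, so that $D\geq5$ and $w\geq2D+3$. We split numbers into digits and guess the carries, as in \cite{alw}. Discard all numbers larger than $\tau$. Let $U$ be the least positive integer with $U^{2q}>\tau$, and put $W=2qU$. Represent each number by its $2q$ digits in base $U$, followed by one more coordinate that brings the coordinate sum up to $W$.

A subset sums to $\tau$ if and only if its digit totals $b_1,\ldots,b_{2q}$ satisfy $\sum_ib_iU^{i-1}=\tau$. Each $b_i$ lies in $[0,rU)$ and is determined modulo $U$ by the earlier ones. There are thus at most $r^{2q}$ possible lists of totals. We try each list and each size $K\leq r$. We set $b_D=KW-\sum_{i\leq2q}b_i$, and skip the case if this is negative. This reduces subset sum to at most $r^{2q+1}$ instances of vector sum.

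We apply Proposition~\ref{p:main} to each instance with $m=S^{11D}rW$. As the table is fixed, $m=O(r\tau^{1/(2q)})$ and $N\leq m^2=O(r^2\tau^{1/q})$. This gives the stated time. If $\gamma<q$, it contradicts SETH. If $\gamma<\alpha q$, it contradicts ETH. Finally, $q\geq w/8$ for $w\geq13$.
\myqed

Together with Proposition~\ref{p:dp}, this shows under ETH that the best exponent is $\Theta(w)$ for tables with a bounded number of distinct scores.

\subsection{Approval voting}

We saw that $k$-approval with complete votes is easy to manipulate even when $k$ is part of the input. With average scores, it is not even fixed parameter tractable unless FPT${}={}$W[1].

\begin{proposition}\label{p:w1}
Manipulation of $k$-approval with average scores is W[1]-hard when parameterized by $k$.
\end{proposition}
\myproof
We use a standard encoding of multicoloured clique, which is W[1]-hard in the number $\ell\geq2$ of colours \cite{fhrv}. Number the vertices $1,\ldots,V$. There is a coordinate for each colour, for each unordered pair of distinct colours, and for each ordered pair of distinct colours.

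A vertex $x$ of colour $i$ gives a vector with 1 at $i$, and $x$ at $(i,j)$ for all $j\neq i$. An edge between $x$ of colour $i$ and $x'$ of colour $j$ gives a vector with 1 at $\{i,j\}$, $V-x$ at $(i,j)$, and $V-x'$ at $(j,i)$. All other entries are 0. The target is $V$ at the ordered pairs and 1 elsewhere, and $K=\ell+\binom\ell2$. A set of vectors sums to the target exactly when it consists of the vertices and edges of a multicoloured clique.

We add a coordinate that brings the sum of each vector up to $W=\ell V+1$, and that of the target up to $KW$. We then add zero coordinates until the dimension $D=O(\ell^2)$ is odd and at least 5. Proposition~\ref{p:main}, with $k=w=S=2D+3$ and $m=k^{11D}rW$, completes a parameterized reduction.
\myqed

\subsection{Slowly growing tables}

Hemaspaandra and Schnoor \cite{hs} observed that scoring rules with slowly growing scores can be manipulated in quasi-polynomial time. They conjectured that complexities between P and NP-complete occur with complete votes. We do not settle that conjecture. With partial votes, however, we can show under ETH that such complexities occur, even for a rule that is easy with complete votes.

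\begin{proposition}\label{p:grow}
Consider a scoring rule whose vector for $m$ candidates can be computed in time polynomial in $m$, has total $S(m)=m^{o(1)}$, and has non-decreasing width $w(m)$. If the width is bounded, manipulation with average scores is in P. Otherwise, under ETH, it is in NP but is neither in P nor NP-hard.
\end{proposition}
\myproof
Membership in NP is clear, and Proposition~\ref{p:dp} deals with bounded width. As $d\leq w\leq S$, that proposition always gives time $2^{N^{o(1)}}$. A polynomial reduction from 3SAT would therefore contradict ETH.

Now suppose that the width is unbounded and the problem is in P. Choose $\gamma\geq1$ so that manipulation takes time $O(N^\gamma)$ and computing the vector takes time $O(m^\gamma)$. Fix an integer $q\geq2$ with $2\gamma/q<\alpha$, and let $D=2q+1$. There is a constant $m_1$ such that $w(m)\geq2D+3$ and $S(m)^{11D}\leq\sqrt m$ for all $m\geq m_1$.

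We reduce subset sum to vector sum as in Proposition~\ref{p:seth}. We then apply Proposition~\ref{p:main} with $m=\max(m_1,(rW)^2)$, which satisfies $m\geq S(m)^{11D}rW$. Each election is built in time $m^{2+o(1)}$ and has $N\leq m^2=O(r^4\tau^{2/q})$. This solves subset sum in time $\tau^{2\gamma/q+o(1)}r^{O(1)}$, contradicting ETH.
\myqed

In particular, $\lceil\log_2m\rceil$-approval can be manipulated in polynomial time with complete votes, but is NP-intermediate with average scores under ETH. Table~\ref{t:sum} collects the results for fixed tables.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Votes & Upper bound & Lower bound (SETH)\\
\hline\hline
Complete & $N^{1+o(1)}$ & \\
Partial, rounded up or down & $O(N^\gamma)$, $\gamma$ absolute & \\
Partial, averaged & $O(N^{(2d+1)w+1})$ & $N^{\lfloor(w-5)/4\rfloor-o(1)}$\\
\hline
\end{tabular}
\caption{Unweighted coalition manipulation of any fixed points table with $w\geq13$ positive scores, of which $d$ are distinct.}\label{t:sum}
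\end{table}

\section{CONCLUSIONS}

We have compared the three schemes for scoring partial votes on every points table. Rounding up and rounding down keep the exponent of manipulation bounded. Under ETH, averaging forces it to grow with the number of rewarded places. An increase in complexity from partial voting therefore needs no weights, no specially designed rule and no restricted class of elections. Its cause here is that votes of different lengths divide their remaining points by different numbers.

These are worst case results. The elections that we construct have many candidates and are decided by tiny fractions of a point, so they say little about manipulation in practice. Several questions remain. What is the best exponent for a table of $w$ distinct scores? Our bounds place it between order $w$ and order $w^2$. What happens for tables that reward fewer than thirteen places, like those of Formula One and the Eurovision Song Contest? Finally, our fixed votes are themselves partial. Do the lower bounds survive when only the manipulators truncate their votes?

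\end{document}
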